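\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\vect}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\hM}{\hat M}
\newcommand{\hN}{\hat N}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On the Distribution of the Coprime Factor Stability Margin\\ for Finite-Horizon LTV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how robustly a typical linear time-varying (LTV) plant can be stabilized. The gap metric defines a finite volume on the plants with $m$ inputs, $p$ outputs and horizon $n$, and hence a probability law. For complex plants we find the joint law of all singular values of the time-varying Hankel operator of the normalized coprime factors. It follows that the fraction of complex strictly causal plants whose optimal stability margin exceeds $r$ is exactly $(1-r^2)^{mpn(n-1)/2}$. For real and for complex plants, with or without feedthrough, we prove that the margin decays like an explicit power of $n$ when $m$ and $p$ are fixed. The rescaled margin has a Weibull limit law, and the rescaled instant which determines it has an independent Beta limit law.
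\end{abstract}

\section*{Definitions and Notation}
\begin{itemize}
\item $\K$ is $\mathbb R$ or $\mathbb C$, and $\beta:=\dim_{\mathbb R}\K$.
\item A \emph{causal plant} of horizon $n\ge2$ is a lower triangular $n\times n$ block matrix whose blocks are $p\times m$ matrices over $\K$. It is \emph{strictly causal} if its diagonal blocks vanish. The dimensions of the two classes over $\K$ are $D=mpn(n+1)/2$ and $D=mpn(n-1)/2$, respectively. We put $w:=m+p$.
\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm, and $^\star$ the adjoint.
\item For finite nonincreasing sequences of nonnegative numbers, extended by zeros, $a\prec a'$ means $a'_1\ge a_1\ge a'_2\ge a_2\ge\cdots$. We write $|a|:=\sum a_r$ and $\Delta(a):=\prod_{r<r'}(a_r-a_{r'})$, the product being taken before the extension.
\item $\mathrm B(\cdot,\cdot)$ is the Beta function. $C$ denotes constants depending only on $m$, $p$ and $\beta$.
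\end{itemize}

\section{Introduction}
The optimal stability margin under normalized coprime factor uncertainty measures how hard a plant is to control. For linear time-invariant (LTI) plants, Glover and McFarlane \cite{GM} expressed it through a Hankel norm, and Georgiou and Smith \cite{GS} identified it with the optimal robustness radius in the gap metric. The gap metric was carried over to LTV systems in \cite{FGS,Fe}. In \cite{Dj}, Djouadi obtained the time-varying (TV) version of the Hankel formula,
\begin{equation}\label{dj}
r_o^2=1-\|\Upsilon\|^2,
\end{equation}
where $\Upsilon$ is a TV Hankel operator built from the normalized coprime factors and $1/r_o$ is the least achievable closed-loop norm. He also related the singular values of $\Upsilon$ to the optimal controller.

These results treat one plant at a time. They do not say which values of $r_o$ are common and which are exceptional. Probabilistic robustness analysis \cite{SR} starts from a nominal plant and a chosen law for its perturbations. In \cite{Re} this is done in the gap metric, with tail bounds for LTI plants under Gaussian parameter uncertainty. Riemannian metrics on spaces of LTI systems were studied in \cite{Ha}. We know of no earlier determination of the law of the optimal margin over a whole class of dynamic plants. The closest analogue is the distribution of condition numbers in numerical analysis \cite{De,Ed}.

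In this paper, we draw a finite-horizon plant from the normalized Hausdorff measure of the gap metric, so that no nominal plant or variance has to be chosen. For complex plants we show that the squared singular values of $\Upsilon$ form part of an array which is uniformly distributed on a polytope (Theorem \ref{t2}). For complex strictly causal plants this gives
\[
\Pr(r_o>r)=(1-r^2)^D,\qquad 0\le r\le1 .
\]
This formula fails for real plants and for plants with feedthrough. In all four cases we find the limit law of $r_o$ as $n\to\infty$ with $m,p$ fixed (Theorem \ref{t3}). The order of $r_o$ is as follows.
\[
\begin{array}{l|cc}
 &\text{strictly causal}&\text{causal}\\ \hline
\text{real}& n^{-3/2}& n^{-1/2-1/(m+p+1)}\\
\text{complex}& n^{-1}& n^{-1/2-1/(2m+2p+2)}
\end{array}
\]

Several of our tools come from other fields. The graphs of the plants in either class form a Schubert cell. The rotation coordinates of Section \ref{s3} are, over $\mathbb C$, a special case of those of Lu \cite{Lu}, and the two product formulas in the proof of Theorem \ref{t1} correspond to her Theorems 2.5 and 2.7. Related integrals over real and complex triangular matrices are due to Neretin \cite{Ne}. Uniform laws on interlacing arrays are familiar from Gelfand--Tsetlin systems \cite{GuS,Ba}, which were linked to Schubert varieties in \cite{Ko}, and we use the rank-one update method of \cite{FR,DW}. For LTI systems, the passage from a plant to its Nehari symbol appears in \cite{FO}, and the idea of recording a second, interlacing set of Hankel singular values appears in \cite{GG}. Our contribution is to identify these structures with the operators of \cite{Dj}, and to derive the exact and limiting laws of the margin.

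Section \ref{s2} defines the volume and recalls the margin. Section \ref{s3} describes the coprime factors of a random plant. The exact law is proved in Section \ref{s4} and the limit law in Section \ref{s5}. Section \ref{s6} concludes.

\section{The Gap Metric Volume}\label{s2}
List the $L:=nw$ scalar input and output samples in order of time. Within one instant, put the inputs first in the causal class and the outputs first in the strictly causal class. Each position $1,\dots,L$ is then an input or an output, and we index all matrices by positions. In both classes the plants are the matrices $P\in\K^{\cS}$ supported on
\[
\cS:=\{(i,j):\ i\text{ an output},\ j\text{ an input},\ j<i\}.
\]
We call $b=(i,j)\in\cS$ a \emph{cell} and $h_b:=i-j$ its \emph{hook length}. A cell $(i',j')\ne(i,j)$ is \emph{deeper} than $(i,j)$ if $i'\ge i$ and $j'\le j$. For $0\le c\le L$, let $E_c$ be the truncation which keeps the positions $\le c$, and let $F_c:=I-E_c$. The cuts between successive instants are $c_t:=tw$, $1\le t<n$.

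By Cholesky factorization there are unique lower triangular matrices $M,\hM$ with positive diagonals such that $M^\star(I+P^\star P)M=I$ and $\hM(I+PP^\star)\hM^\star=I$. With $N:=PM$ and $\hN:=\hM P$, the normalized coprime factors of $P$ are
\[
G:=\vect MN,\qquad K:=(-\hN,\ \hM).
\]
The gap between two plants is $\delta(P_1,P_2):=\|G_1G_1^\star-G_2G_2^\star\|$, as in \cite{FGS}. Since $(G,\ K^\star)$ is unitary, $\|d(GG^\star)\|=\|\Theta\|$, where
\begin{equation}\label{theta}
\Theta:=K\,dG=\hM\,dP\,M .
\end{equation}
The map $X\mapsto\hM XM$ is an automorphism of $\K^\cS$. Thus (\ref{theta}) identifies every tangent space isometrically with the same normed space $(\K^\cS,\|\cdot\|)$. The $\beta D$-dimensional Hausdorff measure of $\delta$ is therefore a constant multiple of
\begin{equation}\label{vol}
d\vol:=\bigl|\det\nolimits_{\mathbb R}(X\mapsto \hM XM)\bigr|\,dP=\prod_{(i,j)\in\cS}(\hM_{ii}M_{jj})^\beta\,dP .
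\end{equation}
We shall see that the total volume is finite. A \emph{random plant} is one drawn from $\vol$, normalized to mass one.

Next we recall the margin from \cite[Section 3]{Dj}. The pair $U=0$, $V=\hM^{-1}$ solves $\hM V-\hN U=I$, and
\[
r_o^{-1}:=\inf_{Q\text{ causal}}\left\|\vect UV+\vect MN Q\right\|=\Bigl(1+\inf_{Q\text{ causal}}\|R+Q\|^2\Bigr)^{1/2},\qquad R:=M^\star U+N^\star V .
\]
For the periodic plant $P\oplus P\oplus\cdots$ on $\ell^2$, the upper and lower bounds on the optimal robustness radius given in \cite{Dj} both equal $r_o$. To see this, repeat an optimal $Q$ in every period, and conversely compress an arbitrary $Q$ to one late period.

Let $\Lambda\in\K^\cS$ consist of the entries of $R^\star$ which lie in $\cS$. Let $\Lambda_c$ be its rectangular block formed by the outputs $>c$ and the inputs $\le c$. Arveson's distance formula \cite{Ar} gives
\begin{equation}\label{arv}
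r_o^{-2}=1+\max_{1\le t<n}\|\Lambda_{c_t}\|^2 .
\end{equation}
The operator $\Upsilon$ of \cite{Dj} maps a causal Hilbert--Schmidt operator $X$ to the strictly anticausal part of $K^\star X$. It acts column by column, so apart from a zero summand it is an orthogonal sum of copies of the blocks $\Upsilon_{c_t}$, where
\[
\Upsilon_c:=E_cK^\star F_c\quad\text{acts on the outputs}>c .
\]
We shall use $\Upsilon_c$ for every $c$, including the cuts inside an instant.

Let $W$ be the $L\times L$ unitary matrix with $We_j=Ge_j$ for inputs $j$ and $We_i=K^\star e_i$ for outputs $i$. In the next lemma $\Lambda$ is padded with zeros to size $L\times L$.

\begin{lemma}\label{l1}
The matrix $T:=W(I-\Lambda)$ is upper triangular, with $T_{jj}=1/W_{jj}$ for inputs and $T_{ii}=W_{ii}$ for outputs. Moreover,
\begin{equation}\label{ups}
\Upsilon_c^\star\Upsilon_c=I-(I+\Lambda_c\Lambda_c^\star)^{-1}.
\end{equation}
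\end{lemma}
\pf For an output $i$, the column $Te_i=K^\star e_i$ is supported on positions $\le i$. For an input $j$, put $v:=Te_j=Ge_j-K^\star\Lambda e_j$. Since $N=\hM^\star R^\star$, the output part of $v$ is $\hM^\star(R^\star-\Lambda)e_j$, which vanishes beyond $j$. If $j'>j$ were the last input with $v_{j'}\neq0$, then $\langle v,Ge_{j'}\rangle=v_{j'}M_{j'j'}\ne0$, contrary to $G^\star v=e_j$. So $v$ vanishes beyond $j$, and $1=\langle v,Ge_j\rangle=v_jW_{jj}$.

Let $J:=F_cK^\star F_c$, acting on the outputs $>c$. It is injective because $\hM$ is triangular and invertible. From $F_cTE_c=0$ we get $F_cGE_c=J\Lambda_c$. Compressing $GG^\star+K^\star K=I$ by $F_c$ gives
\[
J(I+\Lambda_c\Lambda_c^\star)J^\star+GF_cG^\star=F_c .
\]
Multiply by $J^\star$ on the left and $J$ on the right, and use $J^\star GF_c=F_cKGF_c=0$. This yields $J^\star J=(I+\Lambda_c\Lambda_c^\star)^{-1}$. Finally $J^\star J+\Upsilon_c^\star\Upsilon_c=I$, since $K^\star$ is an isometry.\eop

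Equations (\ref{arv}) and (\ref{ups}) together give (\ref{dj}).

\section{Coprime Factors of a Random Plant}\label{s3}
For a cell $b=(i,j)$ and $z_b\in\K$, put $s_b:=(1+|z_b|^2)^{1/2}$. Let $O_b$ be the rotation which fixes the other basis vectors and satisfies
\[
O_be_j=(e_j+z_be_i)/s_b,\qquad O_be_i=(e_i-\bar z_be_j)/s_b .
\]

\begin{lemma}\label{l2}
There is a diffeomorphism $P\mapsto z$ of $\K^\cS$ such that $W=\prod_bO_b$, where each cell stands to the left of the deeper cells in its row and column. For each position $l$, the number $1/W_{ll}$ is the product of the $s_b$ over the cells having $l$ as a coordinate. Furthermore,
\begin{equation}\label{prod}
d\vol=\prod_{b\in\cS}s_b^{-\beta(h_b+1)}\,dz_b .
\end{equation}
In particular the total volume is finite, and the $z_b$ of a random plant are independent.
\end{lemma}
\pf Let $\mathcal W$ be the set of unitary matrices with positive diagonal whose input columns vanish above the diagonal and whose output columns vanish below it. By uniqueness of Cholesky factors, $P\mapsto W$ is a bijection onto $\mathcal W$. It is smooth, and so is its inverse $P=NM^{-1}$.

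We prove the lemma for an arbitrary interleaving of inputs and outputs, by induction on the number of cells. If there is no cell then $W=I$. Otherwise some input $j$ is immediately followed by an output $i$. Exchange these two in the order, keeping their labels, and mark the objects of the new order by primes. The cell $b=(i,j)$ disappears. The hook lengths in row $i$ and column $j$ drop by one, and the others do not change.

We claim that $(z_b,W')\mapsto W=O_bW'$ is a diffeomorphism of $\K\times\mathcal W'$ onto $\mathcal W$. The conditions on columns other than $i,j$ are unaffected by $O_b$. If $W'\in\mathcal W'$ then $W'_{ij}=W'_{ji}=0$, so
\begin{equation}\label{piv}
W_{jj}=W'_{jj}/s_b,\qquad W_{ii}=W'_{ii}/s_b,\qquad W_{ij}=z_bW_{jj},
\end{equation}
and $W\in\mathcal W$. Conversely, given $W\in\mathcal W$, put $z_b:=W_{ij}/W_{jj}$ and $W':=O_b^\star W$. Then $W'_{ij}=0$ and $W'_{jj}>0$. The supports of columns $i$ and $j$ meet only in $\{i,j\}$, so orthogonality forces $W'_{ji}=0$. Hence $W'_{ii}=s_bW_{ii}>0$ and $W'\in\mathcal W'$. This proves the claim, and with (\ref{piv}) the first two assertions.

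The form $\Theta$ is the (output, input) block of
\[
W^\star dW=W'^\star(O_b^\star dO_b)W'+W'^\star dW' .
\]
The second term contributes $\Theta'$, whose $(i,j)$ entry is zero. The first term involves only $dz_b$, and its $(i,j)$ entry is $W'_{ii}W'_{jj}s_b^{-2}dz_b$. So the map $(dz_b,\Theta')\mapsto\Theta$ is block triangular, and
\[
d\vol=(W'_{ii}W'_{jj})^\beta s_b^{-2\beta}\,dz_b\,d\vol' .
\]
The first factor supplies one more power $s^{-\beta}$ for each remaining cell of row $i$ and column $j$. Since $h_b=1$, this gives (\ref{prod}).\eop

We now compute the symbol $\Lambda$ in these coordinates. Picture $\cS$ as an array, with the outputs increasing downward and the inputs increasing to the right. A \emph{path for} $(i_0,j_0)\in\cS$ enters the array at the bottom of column $j_0$, moves up or left, and leaves at the left end of row $i_0$. Its weight is a product over the cells $b$ it visits. The factor is $s_b$ if it goes straight, $z_b$ if it turns left, and $\bar z_b$ if it turns up.

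\begin{lemma}\label{l3}
$\Lambda_{i_0j_0}$ is the sum of the weights of the paths for $(i_0,j_0)$.
\end{lemma}
\pf Apply the factors of $W$ one at a time to the vector $(I-\Lambda)e_{j_0}$. An input coordinate meets the cells of its column from the bottom up, and an output coordinate meets those of its row from left to right. If $O_b$ changes $(\xi_j,\xi_i)$ into $(\eta_j,\eta_i)$, then
\[
-\xi_i=z_b\,\xi_j+s_b(-\eta_i),\qquad \eta_j=s_b\,\xi_j+\bar z_b(-\eta_i).
\]
Attach $\xi_j,\eta_j,-\xi_i,-\eta_i$ to the lower, upper, left and right edges of $b$. These equations give the left and upper values from the lower and right values, with the stated weights. The value at the bottom of column $j$ is $1$ if $j=j_0$ and $0$ otherwise. In a row $i>j_0$, the value at the left end is $\Lambda_{ij_0}$, and the value at the right end is $-T_{ij_0}=0$ by Lemma \ref{l1}. Solving the recursion in these rows proves the lemma.\eop

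Exactly one path for $b$ visits $b$. Its weight is $z_bA_b$, where
\[
A_b:=\prod\{s_{b'}:\ b'\text{ deeper than }b\text{ and in the same row or column}\}.
\]
All other paths for $b$ visit only cells deeper than $b$.

\begin{theorem}\label{t1}
For $\K=\mathbb R$ or $\mathbb C$ and for either class of plants, $P\mapsto\Lambda$ is a diffeomorphism of $\K^\cS$, and
\begin{equation}\label{dens}
d\vol=\prod_{c=1}^{L-1}\det(I+\Lambda_c^\star\Lambda_c)^{-\beta}\,d\Lambda .
\end{equation}
\end{theorem}
\pf The entry $\Lambda_b$ equals $z_bA_b$ plus a smooth function of the deeper coordinates, and $A_b>0$ also depends only on those. So $z\mapsto\Lambda$ is a triangular diffeomorphism. A cell $b$ is deeper than exactly $h_b-1$ cells of its row and column. Hence
\[
d\Lambda=\prod_bA_b^\beta\,dz=\prod_bs_b^{\beta(h_b-1)}dz,
\]
and (\ref{prod}) becomes $d\vol=\prod_bs_b^{-2\beta h_b}\,d\Lambda$.

The first $c$ columns of $I-\Lambda$ include $e_i$ for every output $i\le c$, so their Gram determinant is $\det(I+\Lambda_c^\star\Lambda_c)$. It equals the Gram determinant of the first $c$ columns of $T$. By Lemmas \ref{l1} and \ref{l2},
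\[
\det(I+\Lambda_c^\star\Lambda_c)=\prod_{l\le c}T_{ll}^2=\prod_{(i,j)\in\cS,\ j\le c<i}s_{(i,j)}^2 .
\]
Each cell $b$ occurs here for exactly $h_b$ values of $c$, and (\ref{dens}) follows.\eop

\section{Singular Values of the Time-Varying Hankel Operator}\label{s4}
In this section $\K=\mathbb C$. Let $\Lambda_c$ have size $k_c\times l_c$, and put $d_c:=\min(k_c,l_c)$. Let $\mu^c$ and $x^c$ list the $d_c$ largest squared singular values of $\Lambda_c$ and $\Upsilon_c$, in nonincreasing order. By (\ref{ups}) all other singular values are zero, and
\begin{equation}\label{mob}
x^c_r=\mu^c_r/(1+\mu^c_r).
\end{equation}
For each cell $(i,j)$ there is exactly one pair $(c,r)$ such that $i$ is the $r$-th output after the cut $c$ and $j$ is the $r$-th input counted backward from it. Therefore $\sum_cd_c=D$.

The block $\Lambda_c$ arises from $\Lambda_{c-1}$ by appending a column if $c$ is an input, and by deleting a row if $c$ is an output. So $\mu$ and $x$ lie in the cone
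\[
\mathcal C:=\{\mu\in[0,\infty)^D:\ \mu^{c-1}\prec\mu^c\text{ for inputs }c,\quad \mu^{c}\prec\mu^{c-1}\text{ for outputs }c\}.
\]

\begin{lemma}\label{l4}
The map $\Lambda\mapsto\mu$ carries Lebesgue measure on $\mathbb C^\cS$ to a constant multiple of Lebesgue measure on $\mathcal C$.
\end{lemma}
\pf Put $\psi_{k,l}(a):=\Delta(a)\prod_r a_r^{\max(k-l,0)}$. Densities are written up to factors depending only on dimensions. The squared singular values of a $k\times l$ standard complex Gaussian matrix have the Wishart density $\psi_{k,l}(a)\psi_{l,k}(a)e^{-|a|}$ \cite{Ja}.

Let $H$ be a fixed $k\times l$ matrix of full rank with distinct squared singular values $a$. If a standard Gaussian column is appended, the new values $a'$ have density
\begin{equation}\label{add}
\frac{\psi_{k,l+1}(a')}{\psi_{k,l}(a)}\,e^{-(|a'|-|a|)}\,{\bf 1}_{a\prec a'} .
\end{equation}
We recall the argument of \cite{FR}. Let $\tilde a$ list the distinct eigenvalues of $HH^\star$, that is, $a$ with a zero appended when $l<k$. Let $\omega_r$ be the squared norm of the component of the new column in the $r$-th eigenspace. Then
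\[
1-\sum_r\frac{\omega_r}{\zeta-\tilde a_r}=\prod_r\frac{\zeta-a'_r}{\zeta-\tilde a_r}.
\]
This is a bijection between positive $\omega$ and strictly interlacing $a'$. It gives $\sum\omega_r=|a'|-|a|$, and Cauchy's determinant gives $|\det(\partial\omega/\partial a')|=\Delta(a')/\Delta(\tilde a)$. The $\omega_r$ are independent standard exponentials, except that for $l<k$ the last one has a Gamma law of shape $k-l$ and equals $\prod a'_r/\prod a_r$. Formula (\ref{add}) follows.

Now let $\Lambda$ have independent standard Gaussian entries. We claim that $(\mu^c)_c$ is a Markov chain. If $c$ is an input, the new column is independent of the earlier ones, and (\ref{add}) is the transition density. Suppose $c$ is an output. Multiplying the block $\Lambda_{c-1}$ on the left by an independent Haar unitary preserves the law of $\Lambda$ and the values $\mu^0,\dots,\mu^{c-1}$. After this multiplication, the conditional law of $\mu^c$ given the original $\Lambda$ depends only on $\mu^{c-1}$. This proves the claim.

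For an output $c$, write $a'=\mu^{c-1}$, $a=\mu^c$, and let $\Lambda_{c-1}$ be $k\times l$. By the Wishart formula and the transpose of (\ref{add}), the pair has density $\psi_{k-1,l}(a)\psi_{l,k}(a')e^{-|a'|}{\bf 1}_{a\prec a'}$. So the transition density is ${\bf 1}_{a\prec a'}\psi_{k-1,l}(a)/\psi_{k,l}(a')$.

Every transition thus contains the factor $\psi_{k_c,l_c}(\mu^c)/\psi_{k_{c-1},l_{c-1}}(\mu^{c-1})$. These factors telescope to $1$, because $d_0=d_L=0$. The density of $\mu$ on $\mathcal C$ is therefore
\[
\exp\Bigl(-\sum_{c\text{ input}}(|\mu^c|-|\mu^{c-1}|)\Bigr)=e^{-\|\Lambda\|_{HS}^2}.
\]
This function of $\mu$ is also the density of $\Lambda$. Dividing both measures by it proves the lemma.\eop

\begin{theorem}\label{t2}
Let $P$ be a random complex plant of horizon $n$, from either class.
\begin{itemize}
\item[1)] The array $x$ of squared singular values of the blocks $\Upsilon_c$, $1\le c<L$, is uniformly distributed on the polytope $\mathcal C\cap[0,1]^D$.
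\item[2)] When sorted, its $D$ entries have the law of $D$ sorted independent uniform variables on $[0,1]$. Their ranking is independent of the sorted values, and is uniform among the rankings allowed by $\mathcal C$.
\item[3)] In the strictly causal class,
\begin{equation}\label{law}
\Pr(r_o>r)=(1-r^2)^{mpn(n-1)/2},\qquad0\le r\le1 .
\end{equation}
\end{itemize}
\end{theorem}
\pf By Theorem \ref{t1} with $\beta=2$ and Lemma \ref{l4}, the density of $\mu$ on $\mathcal C$ is proportional to $\prod_{c,r}(1+\mu^c_r)^{-2}$. This is the Jacobian of (\ref{mob}), and (\ref{mob}) preserves interlacing. This proves 1).

The polytope is cut out of the unit cube by inequalities between pairs of coordinates. Up to a null set it is a disjoint union of some of the $D!$ simplices on which the ranking of the coordinates is fixed. Sorting maps each of these isometrically onto the same simplex, which gives 2).

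In the strictly causal class the outputs of an instant precede its inputs. Every nonempty $\Lambda_c$ is then a submatrix of the block at one of the two neighbouring cuts $c_t$. So $\|\Upsilon\|^2=1-r_o^2$ is the largest of all $D$ entries, and 3) follows from 2).\eop

\noindent{\bf Remark.} In the complex causal class, part 2) still determines the law of the margin. Let $\iota$ be the rank, from the top, of the largest entry belonging to a cut $c_t$. Given $\iota$, the variable $r_o^2$ has law $\mathrm{Beta}(\iota,D+1-\iota)$. For real plants (\ref{law}) fails already when $D=1$, where (\ref{prod}) gives $\Pr(r_o>r)=\frac2\pi\arccos r$.

\section{Robust Stabilization Over Long Horizons}\label{s5}
We return to $\K=\mathbb R$ or $\mathbb C$. Let $b_t$ be the upper right cell of the block $\Lambda_{c_t}$. Its hook length $\nu$ does not depend on $t$. We have
\[
\nu=\begin{cases}1&\text{in the strictly causal class,}\\ m+p+1&\text{in the causal class,}\end{cases}
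\qquad\text{and we put}\quad\kappa:=\beta\nu,\quad \ell_n:=n^{1/2+1/\kappa}.
\]
By (\ref{prod}), each $z_b$ is symmetric, and $|z_b|^2$ is distributed as a ratio of independent Gamma variables of shapes $\beta/2$ and $\beta h/2$, where $h=h_b$. Hence, for fixed $q>0$ and $\beta h>q$,
\begin{equation}\label{mom}
g_q(h):=\E s_b^q=\frac{\Gamma(\frac{\beta h-q}2)\Gamma(\frac{\beta h+\beta}2)}{\Gamma(\frac{\beta h+\beta-q}2)\Gamma(\frac{\beta h}2)}=1+\frac q{2h}+O(h^{-2}),\qquad \E|z_b|^q=O(h^{-q/2}),
\end{equation}
and
\begin{equation}\label{tail}
\Pr(|z_{b_t}|>y)\sim \gamma_0\,y^{-\kappa}\quad(y\to\infty),\qquad \gamma_0:=\frac2{\kappa\,\mathrm B(\beta/2,\kappa/2)} .
\end{equation}
We will show that the margin is decided by one unusually large coefficient $z_{b_t}$. Let $\tilde\Lambda_t$ be the block $\Lambda_{c_t}$ with $z_{b_t}A_{b_t}$ subtracted from its entry at $b_t$. The next lemma shows that these remainders are negligible on the scale $\ell_n$.

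\begin{lemma}\label{l5}
For $q:=\kappa+\frac12$ we have $\E\|\tilde\Lambda_t\|^q\le C(n\log n)^{q/2}$. Consequently $\max_t\|\tilde\Lambda_t\|/\ell_n\to0$ in probability.
\end{lemma}
\pf By Lemma \ref{l3}, the entries of $\tilde\Lambda_t$ are sums over paths which stay in the block and avoid $b_t$. The cells they visit have $h\ge\nu+1$, and at most two cells of the block have $h=\nu+1$. Condition on $|z_b|$ for these cells, and let $Z$ be the product of their $s_b$. They contribute at most $Z$ to the modulus of any weight, and $\E Z^q\le C$ since $q<\beta(\nu+1)$. For all the other cells visited, $\beta h>q':=\kappa+1\ge2$. Norms in $L^{q'}$ below are conditional.

Fix a cell $b=(i_0,j_0)$ of the block, with hook length $h_0$. Multiply all coefficients by independent random signs $\epsilon$, which does not change their law. A path is determined by the set $S$ of cells at which it turns, and its weight is multiplied by $\epsilon_S$, the product of the signs in $S$. Bonami's inequality \cite{Bo} states that, for $q'\ge2$ and constants $a_S$,
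\[
\Bigl\|\sum_Sa_S\epsilon_S\Bigr\|_{L^{q'}}^2\le\sum_S(q'-1)^{|S|}|a_S|^2 .
\]
(For complex $a_S$, treat real and imaginary parts separately.) Apply it to the signs. Then apply Minkowski's inequality in $L^{q'/2}$ to the coefficients, and use independence and (\ref{mom}). The result is
\begin{equation}\label{poly}
\|(\tilde\Lambda_t)_b\|_{L^{q'}}^2\le Z^2\sum_{\text{paths for }b}\ \prod_{\text{straight cells}}e^{1/h+C/h^2}\prod_{\text{turns}}\frac Ch .
\end{equation}

\emph{Straight cells.} The cells crossed vertically lie in distinct rows $i>i_0$ and have $h\ge i-j_0$. Those crossed horizontally lie in distinct columns $j<j_0$ and have $h\ge i_0-j$. The outputs form $p$ arithmetic progressions of difference $w$, and the inputs form $m$ of them. So over the straight cells of any path, $\sum h^{-2}\le C$ and
\[
\sum\frac1h\le\Bigl(\frac pw+\frac mw\Bigr)\log\frac L{h_0}+C .
\]
The first product in (\ref{poly}) is therefore at most $Cn/h_0$.

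\emph{Turns.} Give the cell $(i,j)$ the coordinates $u=i-\frac12(i_0+j_0)$ and $v=\frac12(i_0+j_0)-j$. Both lie in $\frac12h_0+\{0,1,2,\dots\}$, and $h=u+v$. Along a path $u$ is nonincreasing and $v$ is nondecreasing, so $\min(u,v)\le\max(u',v')$ for any two of its cells. Round the largest value of $\min(u,v)$ at a turn down to a number $\rho\in\{2^{r-1}h_0:r\ge0\}$. Then every turn of the path has $\min(u,v)<2\rho$ and $\max(u,v)\ge\rho$. With $\varphi(u):=\rho/(\rho+u)^2$, it follows that at every turn
\[
\frac1h\le6\sqrt{\varphi(u)\varphi(v)} .
\]
Note that $\varphi\le1/\rho$, and that the sum of $\varphi$ over the possible coordinates is at most $3$.

A path with $2k+1$ turns is determined by a set of $k$ rows other than $i_0$ and a set of $k$ columns other than $j_0$. Each of these contains two turns, while row $i_0$ and column $j_0$ contain one each. Summing over these sets, then over $k$ and $\rho$, we get
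\[
\sum_{\text{paths for }b}\ \prod_{\text{turns}}\frac Ch\le\sum_\rho\frac1\rho\sum_{k\ge0}(6C)^{2k+1}\Bigl(\frac{3^k}{k!}\Bigr)^2=O(1/h_0).
\]

Thus (\ref{poly}) is at most $CZ^2n/h_0^2$. The block has at most $h$ cells of hook length $h$. Summing over its cells by Minkowski's inequality, the conditional $L^{q'}$ norm of $\|\tilde\Lambda_t\|_{HS}$ is at most $CZ(n\log n)^{1/2}$. Since $q\le q'$ and $\E Z^q\le C$, the moment bound follows. Finally, as $q>\kappa$,
\[
\Pr\bigl(\max_t\|\tilde\Lambda_t\|>\varepsilon\ell_n\bigr)\le C\varepsilon^{-q}\,n^{1-q/\kappa}(\log n)^{q/2}\to0
\]
for every $\varepsilon>0$.\eop

For $a\in\{m,p\}$ put $\theta_a:=\kappa a/(2w)$ and
\begin{equation}\label{const}
\gamma_a:=\lim_{k\to\infty}k^{-\theta_a}\prod_{\substack{0\le l<k,\ 0\le r<a\\(l,r)\ne(0,0)}}g_\kappa(\nu+lw+r).
\end{equation}
By (\ref{mom}) the limit exists and is positive and finite.

\begin{theorem}\label{t3}
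Fix $m$, $p$, the field $\K$ and one of the two classes. For a random plant of horizon $n$, let $t_o$ be the first $t$ with $\|\Upsilon_{c_t}\|=\|\Upsilon\|$. Then for $y>0$ and $0<\tau<1$,
\[
\lim_{n\to\infty}\Pr\bigl(n^{1/2+1/\kappa}\,r_o>y,\ t_o\le\tau n\bigr)=e^{-\lambda y^\kappa}\,\Phi(\tau),
\]
where $\Phi$ is the distribution function of $\mathrm{Beta}(1+\theta_m,1+\theta_p)$ and
\[
\lambda:=\gamma_0\gamma_m\gamma_p\,\mathrm B(1+\theta_m,1+\theta_p).
\]
\end{theorem}
\pf Write $A_t:=A_{b_t}$. Its cells have hook lengths $\nu+lw+r$ with $(l,r)\ne(0,0)$. Here $0\le l<t$ and $0\le r<m$ in the row of $b_t$, while $0\le l<n-t$ and $0\le r<p$ in its column. Since $\theta_m+\theta_p=\kappa/2$, independence gives $\E A_t^\kappa\le Cn^{\kappa/2}$ for all $t$, and
\begin{equation}\label{mean}
\E A_t^\kappa\sim\gamma_m\gamma_p\,t^{\theta_m}(n-t)^{\theta_p}\qquad\text{as }\min(t,n-t)\to\infty .
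\end{equation}
Likewise $\E A_t^q\le Cn^{q/2}$ for $q=\kappa+\frac12$, so $\max_tA_t/\ell_n\to0$ in probability.

We claim that for every interval $\mathcal I\subset[0,1]$,
\begin{equation}\label{lln}
\ell_n^{-\kappa}\sum_{t/n\in\mathcal I}A_t^\kappa\longrightarrow\gamma_m\gamma_p\int_{\mathcal I}u^{\theta_m}(1-u)^{\theta_p}\,du\qquad\text{in }L^1 .
\end{equation}
The expectations converge by (\ref{mean}), because $\ell_n^\kappa=n^{1+\kappa/2}$. Fix $H>2\nu$ and write $A_t^\kappa/\E A_t^\kappa=X_tX_t'$, where $X_t$ and $X_t'$ are the products of $s_b^\kappa/g_\kappa(h_b)$ over the cells with $h_b\le H$ and $h_b>H$, respectively. They are independent and have mean one. Each hook length occurs at most twice, so by (\ref{mom})
\[
\E X_t'^2=\prod\frac{g_{2\kappa}(h_b)}{g_\kappa(h_b)^2}=1+O(1/H).
\]
Hence $\E|X_tX'_t-X_t|=O(H^{-1/2})$, uniformly in $t$ and $n$. For fixed $H$, the variables $X_t$ and $X_{t'}$ are independent when $|t-t'|\ge H$. They have only finitely many different laws, and so are uniformly integrable. The weights $\ell_n^{-\kappa}\E A_t^\kappa$ are $O(1/n)$. Truncation and a variance bound then show that the weighted sum of the $X_t-1$ tends to zero in $L^1$. Letting $H\to\infty$ proves (\ref{lln}).

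The block $\Lambda_{c_t}$ contains no cell $b_{t'}$ with $t'\ne t$. So the independent, identically distributed variables $z_{b_t}$ are independent of the family $(A_t)$. Put $Y_t:=|z_{b_t}|A_t$ and condition on $(A_t)$. Using (\ref{tail}), $\max_tA_t/\ell_n\to0$, (\ref{lln}) and bounded convergence, we get for $y,y'>0$
\[
\Pr\Bigl(\max_{t\le\tau n}Y_t<\frac{\ell_n}y,\ \max_{t>\tau n}Y_t<\frac{\ell_n}{y'}\Bigr)\longrightarrow\exp\bigl(-\lambda\Phi(\tau)y^\kappa-\lambda(1-\Phi(\tau))y'^\kappa\bigr).
\]

Let $r_t:=(1+\|\Lambda_{c_t}\|^2)^{-1/2}$. By (\ref{arv}) and (\ref{ups}), $r_o=\min_tr_t$, and the minimum is first attained at $t_o$. Also $|r_t^{-1}-Y_t|\le1+\|\tilde\Lambda_t\|$. By Lemma \ref{l5}, the variables
\[
\bigl(\ell_n\min_{t\le\tau n}r_t\bigr)^\kappa\quad\text{and}\quad\bigl(\ell_n\min_{t>\tau n}r_t\bigr)^\kappa
\]
therefore converge jointly in law to independent exponentials of rates $\lambda\Phi(\tau)$ and $\lambda(1-\Phi(\tau))$. The smaller of two such variables is exponential of rate $\lambda$. Independently of its value, it is the first one with probability $\Phi(\tau)$. This proves the theorem.\eop

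\noindent{\bf Remark.} For complex plants, $\gamma_0=1$ and $g_\kappa(h)=h/(h-\nu)$. In the strictly causal class (\ref{const}) telescopes to $\gamma_a=a/\Gamma(1+a/w)$, so $\lambda=mp/2$. This agrees with the limit of (\ref{law}), which was not used in the proof. For complex causal plants with $m=p=1$ we have $\gamma_1=1/\Gamma(5/2)$ and $\lambda=1/24$, so that
\[
\Pr(n^{2/3}r_o>y)\longrightarrow e^{-y^6/24}.
\]
For real causal plants with $m=p=1$ the margin has order $n^{-5/6}$.

\section{Conclusion}\label{s6}
In this paper we measured sets of finite-horizon LTV plants by the volume of the gap metric. Under this volume the normalized coprime factors split into independent rotations, and the Nehari symbol has an explicit density. For complex plants this gave the joint law of the TV Hankel singular values, and in the strictly causal class the formula $(1-r^2)^D$ for the margin. For both fields and both classes it gave the limit law of the margin over long horizons.

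The volume used is that of the ordinary gap between graphs, and no bound was placed on the state dimension. We have not treated the volume of the finer metric of \cite{Fe,Dj}, which takes a supremum of gaps over all starting times, or plants of bounded order.

\end{document}
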